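# Polynomial-time learning of spectrally bounded deep networks of arbitrary width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when deep networks whose weight matrices are bounded only in spectral norm can be learned efficiently. The inputs follow any distribution on the Euclidean unit ball, the labels are arbitrary, and the widths and hidden biases are unrestricted. Suppose that the derivative of the activation extends to a bounded holomorphic function on a strip, as it does for tanh, sigmoid, softplus, GELU and SiLU. For fixed depth and norm bounds, we prove that a kernel method reaches excess risk $\varepsilon$ in time linear in the dimension and polynomial in $1/\varepsilon$. The exponent is $O(1+\Lambda)$, where $\Lambda$ is the Euclidean norm of the sequence of partial products of the spectral norms. In the statistical query model we prove two converses. For every other Lipschitz activation there is no polynomial algorithm, and for tanh the exponent $1+\Lambda$ is optimal up to absolute constants.

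*2020 Mathematics Subject Classification:* 68Q32, 68T07, 41A25, 46E22.

## 1 Introduction

Spectral norms are among the weakest constraints commonly placed on a neural network. They control its Lipschitz constant, but they allow each layer to contain arbitrarily many neurons with weight vectors of full length. Their effect on sample complexity has been studied extensively. Much less is known about whether they make learning computationally feasible.

The difficulty comes from depth. A single sigmoid neuron of bounded norm can be learned in time polynomial in $1/\varepsilon$, for any distribution on the unit ball and any labels [20]. The proof approximates the sigmoid by a polynomial of degree $O(\log(1/\varepsilon))$, and the running time is exponential in this degree. Across $L$ layers the degrees multiply, so the running time becomes $\exp(C\log^L(1/\varepsilon))$, where $C$ also depends on the widths or on stronger norms. To our knowledge, it has remained open whether polynomial time is possible, even for two sigmoid layers of unrestricted width. We show that it is possible at every depth, and we characterize the activations for which it is.

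**Roadmap of the approach.** We approximate the network as a whole. First, we show that it is Lipschitz with respect to a quadratic form of bounded trace, although no weight matrix has bounded Frobenius norm. A spectral cutoff of this form reduces it, up to a small error, to a function of boundedly many coordinates.

We use this reduction in two ways. Adding complex Gaussian noise to these coordinates leaves the expected output almost unchanged, which gives an explicit polynomial bound. Expanding each neuron around its own cutoff, in a suitable Banach algebra, gives the optimal exponent.

For the converse, efficient learning forces the correlations of the network with parities to decay exponentially. These correlations are finite differences, and their decay implies analyticity.

**Main results.** Let $B_1,\dots,B_L$ bound the spectral norms, and put
$$\Lambda^2=\sum_{l=1}^L(B_1\cdots B_l)^2 .$$
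For strip-analytic activations, the class can be learned agnostically in time $C_*\,d\,\varepsilon^{-O(1+\Lambda)}$, with $C_*$ independent of the dimension $d$ and of the widths. For statistical query algorithms, strip-analyticity is also necessary, and for tanh the optimal exponent is $\Theta(1+\Lambda)$.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 contains the spectral cutoff and the complex extension. Section 5 proves the approximation theorems. Section 6 derives the algorithms and the lower bounds.

**Related works.** We use the kernel of Shalev-Shwartz, Shamir and Sridharan [20]. Zhang, Lee and Jordan [25] applied it to deep networks with $\ell^1$-bounded rows. Their activations must have rapidly convergent Taylor series, which excludes tanh, sigmoid and softplus at general norms.

For sigmoids, layerwise polynomial approximation is used in [16, 10, 8]. It gives polynomial time for one hidden layer and quasi-polynomial time for more. Goel and Klivans [11] obtain polynomial time for one sigmoid layer followed by a single monotone unit, assuming that the conditional mean of the label is such a network. Daniely, Srebro and Vardi [9] obtain quasi-polynomial time for *random* deep sigmoid networks, in a different scaling of the inputs.

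Norm-based bounds such as [3, 12, 17, 21] concern sample complexity, and they use a second norm besides the spectral one. Vardi, Shamir and Srebro [24] introduced the width-independent study of spectral norms alone. They bound the sample complexity for one hidden layer when the Taylor series of the activation converges on the whole range of the preactivations, and for deep networks with power activations. Our subject is the running time. Ideas borrowed for individual steps are credited where they occur.

## 2 Setup and notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the spectral norm. The closed unit ball of $\mathbb R^d$ is $\mathbb B$. For a matrix-valued function, $\|F\|_\infty=\sup_{x\in\mathbb B}\|F(x)\|$.

### 2.1 Spectrally bounded networks

Fix a $1$-Lipschitz function $\sigma:\mathbb R\to\mathbb R$, applied coordinatewise, a depth $L\ge1$, and numbers $B_1,\dots,B_L>0$. The class $\mathcal F$ consists of the functions
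$$h_0(x)=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f=\langle u,h_L\rangle+b_{L+1}$$
with $\|W_l\|\le B_l$, $|u|\le1$ and $|f(0)|\le1$. The input dimension, the widths and the vectors $b_1,\dots,b_L$ are arbitrary. We set
$$\rho_0=1,\qquad \rho_l=B_1\cdots B_l,\qquad \Lambda=\Big(\sum_{l=1}^L\rho_l^2\Big)^{1/2}.$$
Both $z_l$ and $h_l$ are $\rho_l$-Lipschitz.

### 2.2 The activation function

**Definition 2.1.** The activation $\sigma$ is *strip-analytic* if, for some $\tau>0$, it has a holomorphic extension to $\{|\operatorname{Im}t|<\tau\}$ with bounded derivative.

After division by their Lipschitz constants, tanh, sigmoid, softplus, GELU and SiLU are examples. ReLU, ELU and softsign are not.

For strip-analytic $\sigma$ we fix $\kappa\ge1$ with $1/\kappa<\tau$ and
$$|\sigma''(t)|\le\kappa,\qquad |\sigma'(t)|\le1+\kappa^2|\operatorname{Im}t|^2\qquad\text{for }|\operatorname{Im}t|\le1/\kappa. \tag{1}$$
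Such a $\kappa$ exists. Cauchy's estimates bound $\sigma''$ and $\sigma'''$ on a smaller strip. There $\sigma'(x+iy)=\sigma'(x)+iy\sigma''(x)+O(y^2)$, and the sum of the first two terms has modulus at most $(1+y^2\sigma''(x)^2)^{1/2}$.

### 2.3 Agnostic learning and statistical queries

Let $(x,y)$ have any distribution with $x\in\mathbb B$. Let $\ell(t,y)$ be convex and $1$-Lipschitz in $t$, with $\mathbb E|\ell(0,y)|<\infty$ and with subgradients computable at unit cost. The *excess risk* of a predictor $g$, which need not be a network, is
$$\mathbb E\,\ell(g(x),y)-\inf_{f\in\mathcal F}\mathbb E\,\ell(f(x),y).$$
Running time counts arithmetic operations.

For statistical queries [14] we take $\ell(t,y)=|t-y|$ and $y\in[-1,1]$. A learner of *cost* $Q$ may draw unlabeled points and ask at most $Q$ adaptive queries. A query is a function $\psi(x,y)\in[-1,1]$, and the answer is any number within $1/Q$ of $\mathbb E\psi$. The learner must reach excess risk $\varepsilon$ with probability at least $2/3$.

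The *query exponent* $\alpha^*$ of $\mathcal F$ is the infimum of the $\alpha\ge1$ for which cost $O((d/\varepsilon)^\alpha)$ suffices for all $d$ and all $\varepsilon\in(0,1)$. It is $\infty$ if there is no such $\alpha$.

### 2.4 The kernel and its multipliers

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb B$ of $\mathcal K(x,x')=(1-\langle x,x'\rangle/2)^{-1}$. It is rotation invariant, $\mathcal K(x,x)\le2$, and expanding the kernel in monomials gives
$$\Big\|\sum_\beta c_\beta x^\beta\Big\|_{\mathcal H}^2=\sum_\beta2^{|\beta|}\frac{\beta!}{|\beta|!}\,c_\beta^2. \tag{2}$$
Here $|\beta|$ is the total degree of the multi-index $\beta$.

For $F:\mathbb B\to\mathbb R^{n\times n'}$, let $\|F\|_{\rm mult}$ be the norm of the map $\phi\mapsto F\phi$ from $\mathcal H^{n'}$ to $\mathcal H^n$. This norm is submultiplicative. It equals the spectral norm for constant $F$, and the largest norm of an entry for diagonal $F$. For scalar $F$ we have $\|F\|_{\mathcal H}\le\|F\|_{\rm mult}$, since $\|1\|_{\mathcal H}=1$.

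We use the standard criterion [1]: $\|F\|_{\rm mult}\le M$ if and only if $(M^2I-F(x)F(x')^{\mathsf T})\mathcal K(x,x')$ is a positive semidefinite kernel. In particular $\|F\|_\infty\le\|F\|_{\rm mult}$. Since $(2-\langle x,x'\rangle)\mathcal K(x,x')=2$, the row vector $x^{\mathsf T}$ satisfies
$$\|x^{\mathsf T}\|_{\rm mult}\le\sqrt2 \tag{3}$$
in every dimension. This is the row contraction property of the Drury–Arveson space [2].

## 3 Main results and discussion

**Theorem 3.1 (Summary of main results).** *Let $\sigma$ be $1$-Lipschitz, and fix any $L$ and $B_1,\dots,B_L$. Below, $C$ is an absolute constant, and $C_*$ depends only on $\sigma$, $L$ and the $B_l$.*

1. ***Polynomial-time learning.*** *If $\sigma$ is strip-analytic, stochastic gradient descent in $\mathcal H$ reaches expected excess risk $\varepsilon\in(0,1)$ in time*
$$d\cdot\min\Big\{\Big(\frac{2L(1+\Gamma)}{\varepsilon}\Big)^{C(1+\kappa^2\Lambda^2)},\ \ C_*\,\varepsilon^{-C(1+\kappa\Lambda)}\Big\},\qquad \Gamma=\rho_L\prod_{l=1}^L(1+\kappa\rho_l).$$

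2. ***Characterization of the activations.*** *The query exponent $\alpha^*$ is finite if and only if $\sigma$ is strip-analytic.*

3. ***Optimal exponent.*** *For $\sigma=\tanh$,*
$$\max\{1,\Lambda/28\}\le\alpha^*\le C(1+\Lambda).$$

The proof is completed in Section 6.

### 3.1 On the dependence on depth

If all $B_l$ equal $1$, then $\Lambda=\sqrt L$. The query exponent of spectrally normalized tanh networks is therefore $\Theta(\sqrt L)$. If all $B_l$ are at least $2$, then $\Lambda$ is comparable to $\rho_L$. The whole class then has the exponent of one neuron with weight norm $\rho_L$, up to an absolute factor.

The two bounds in part 1 are complementary. The second has the optimal exponent, but our proof gives a constant $C_*$ that grows like a tower of exponentials in $L$. The first has no hidden dependence on the parameters, and its logarithm is polynomial in $L$, $\Lambda$ and $\log(1/\varepsilon)$.

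### 3.2 On the scope of the results

Inputs of norm $R$ are handled by replacing $B_1$ with $RB_1$. The running time is thus not polynomial when $R=\sqrt d$. The lower bounds are unconditional, but they concern statistical query algorithms only.

The second bound of part 1 also holds for the $\ell^1$-bounded networks of [25] (Proposition 5.7). It therefore replaces quasi-polynomial by polynomial time in that setting as well.

## 4 Spectral cutoff and complex extension

In Sections 4 and 5, $\sigma$ is strip-analytic. For a positive semidefinite matrix $M$ we write $|v|_M=(v^{\mathsf T}Mv)^{1/2}$, and $\operatorname{diag}M$ denotes its diagonal part. Put $\Gamma_l=\rho_l\prod_{j=1}^l(1+\kappa\rho_j)$.

**Lemma 4.1 (Domination by a form of bounded trace).** *Let $0\le l\le L$ and $\phi=\langle v,h_l\rangle$ with $|v|\le1$. There is a positive semidefinite $M$ with $\operatorname{tr}M\le\Gamma_l^2$ such that*
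$$|\phi(x)-\phi(x')|\le|x-x'|_M\qquad\text{for all }x,x'\in\mathbb B.$$

*Proof.* Start with $M_l=vv^{\mathsf T}$. Given $M_j$, we construct $M_{j-1}$ such that
$$|h_j(x)-h_j(x')|_{M_j}\le|h_{j-1}(x)-h_{j-1}(x')|_{M_{j-1}}\qquad\text{on }\mathbb B.$$

Let $w=z_j(x)-z_j(x')$, and let $D$ be the diagonal matrix with entries $\sigma'(z_{j,i}(0))$. Integrating $\sigma'$ along a segment and using (1) gives $h_j(x)-h_j(x')=Dw+r$, where
$$|r_i|\le\kappa\, m_i|w_i|,\qquad m_i=\tfrac12|z_{j,i}(x)-z_{j,i}(0)|+\tfrac12|z_{j,i}(x')-z_{j,i}(0)|.$$
We have $|m|\le\rho_j$. With $\theta=\kappa\rho_j$, the triangle and Cauchy–Schwarz inequalities yield
$$|r|_{M_j}\le\sum_i|r_i|\,(M_j)_{ii}^{1/2}\le\theta\,|w|_{\operatorname{diag}M_j}.$$
Hence $|Dw+r|_{M_j}^2\le(1+\theta)\big(|w|_{DM_jD}^2+\theta|w|^2_{\operatorname{diag}M_j}\big)$, and we can take
$$M_{j-1}=(1+\theta)\,W_j^{\mathsf T}\big(DM_jD+\theta\operatorname{diag}M_j\big)W_j.$$
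This matrix does not depend on $x$ or $x'$. Since $\|D\|\le1$, its trace is at most $B_j^2(1+\theta)^2\operatorname{tr}M_j$. Take $M=M_0$. ∎

**Corollary 4.2 (Spectral cutoff).** *For such $\phi$ and every $\eta>0$, there is an orthogonal projection $P$ of rank at most $\Gamma_l^2/\eta^2$ with $\|\phi-\phi\circ P\|_\infty\le\eta$.*

*Proof.* Project onto the eigenvectors of $M$ with eigenvalue greater than $\eta^2$. Then $|x-Px|_M\le\eta$ on $\mathbb B$. ∎

Composing with $P$ replaces $W_1$ by $W_1P$, so it preserves $\mathcal F$.

The lemma rests on the compactness of multiplication by a square-summable sequence. Tengler, Brune and Iglesias [23] combine this classical fact with a spectral cutoff for shallow graph convolutions. Magen and Shamir [17] use a low-rank truncation when the first layer has bounded Frobenius norm.

We next extend the network to $\mathbb C^d$. Set
$$\tau_l=\frac{\rho_l}{\kappa\Lambda}\le\frac1\kappa,\qquad \delta=\frac1{6\kappa\Lambda}.$$
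In layer $l$, replace $\sigma$ by $\sigma\circ\pi_l$, where $\pi_l$ is the nearest-point projection of $\mathbb C$ onto $\{|\operatorname{Im}t|\le\tau_l\}$. Denote the resulting preactivations and output by $\tilde z_l$ and $\tilde f$. They agree with $z_l$ and $f$ on $\mathbb R^d$. Define the open sets
$$\Omega_0=\mathbb C^d,\qquad \Omega_l=\{w:\ |\operatorname{Im}\tilde z_j(w)|_\infty<\tau_j\text{ for all }j\le l\}.$$

**Lemma 4.3 (Properties of the extension).** *The map $\tilde z_l$ is $e\rho_l$-Lipschitz on $\mathbb C^d$ and holomorphic on $\Omega_{l-1}$. The map $\tilde f$ is $e\rho_L$-Lipschitz on $\mathbb C^d$ and holomorphic on $\Omega_L$. If $|\operatorname{Im}w|<\delta$, then $|\operatorname{Im}\tilde z_l(w)|<\tau_l/2$ for all $l$, and so $w\in\Omega_L$.*

*Proof.* By (1), $\sigma\circ\pi_l$ is $(1+\rho_l^2/\Lambda^2)$-Lipschitz, and the product of these constants is at most $e$. On $\Omega_l$ the first $l$ projections act as the identity, which gives holomorphy. Finally, $\tilde z_l(\operatorname{Re}w)$ is real, so $|\operatorname{Im}\tilde z_l(w)|\le e\rho_l\delta<\tau_l/2$. ∎

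## 5 Kernel approximations

### 5.1 An explicit bound through complex Gaussian noise

Let $\zeta=\gamma+i\gamma'$, where $\gamma$ and $\gamma'$ are independent standard Gaussian vectors in $\mathbb R^k$. Entire functions of moderate growth satisfy $\mathbb E\Phi(x+s\zeta)=\Phi(x)$, an identity used by Stefanski [22] for unbiased estimation. We need a version for functions that are holomorphic only with high probability.

**Lemma 5.1.** *Let $\Phi:\mathbb C^k\to\mathbb C^n$ be $A$-Lipschitz, and holomorphic on an open set $\Omega$. Suppose that $\mathbb P(x+t\zeta\notin\Omega)\le p$ for all $0<t\le s$. Then, for all such $t$,*
$$|\mathbb E\Phi(x+t\zeta)-\Phi(x)|\le2As\sqrt{2kp}.$$

*Proof.* The function $m(t)=\mathbb E\Phi(x+t\zeta)$ is Lipschitz. Let $D\Phi$ be the real differential, which exists almost everywhere. By dominated convergence, $m'(t)=\mathbb E\,D\Phi(x+t\zeta)[\zeta]$ for $t>0$.

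The law of $e^{i\theta}\zeta$ does not depend on $\theta$. Differentiating at $\theta=0$ gives $\mathbb E\,D\Phi(x+t\zeta)[i\zeta]=0$. Therefore
$$m'(t)=\mathbb E\big(D\Phi(x+t\zeta)[\zeta]+i\,D\Phi(x+t\zeta)[i\zeta]\big).$$
The integrand vanishes when $x+t\zeta\in\Omega$, and its norm is at most $2A|\zeta|$ otherwise. Cauchy–Schwarz gives $|m'(t)|\le2A\sqrt{2kp}$. ∎

The next lemma replaces a union bound over the neurons. The number $n$ of coordinates does not appear in its conclusion.

**Lemma 5.2.** *Let $\Psi:\mathbb C^k\to\mathbb R^n$ be $A$-Lipschitz. For $D>0$,*
$$\mathbb P\big(|\Psi(\zeta)-\mathbb E\Psi(\zeta)|_\infty\ge(2+D)A\big)\le k\,e^{-D^2/2}.$$

*Proof.* Let $Y_j=\Psi_j(\zeta)-\mathbb E\Psi_j(\zeta)$ and $v_j=\mathbb EY_j^2$. The Gaussian Poincaré inequality gives $v_j\le A^2$. Moreover,
$$\sum_jv_j\le\mathbb E|\Psi(\zeta)-\Psi(0)|^2\le2kA^2.$$

Let $T$ be the upper tail function of the standard normal law, and define $t_j$ by $T(t_j)=\mathbb P(|Y_j|>2A)$. Chebyshev's inequality gives $T(t_j)\le v_j/(4A^2)\le1/4$, so $t_j>0$.

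By the Gaussian isoperimetric inequality [15], if a set has complement of measure $T(t)$, then its open $D$-neighborhood has complement of measure at most $T(t+D)$. Applying this to $\{|Y_j|\le2A\}$ gives
$$\mathbb P\big(|Y_j|\ge(2+D)A\big)\le T(t_j+D)\le T(t_j)\,e^{-D^2/2}\le\frac{v_j}{4A^2}\,e^{-D^2/2}.$$
Now sum over $j$. ∎

**Theorem 5.3.** *For every $f\in\mathcal F$ and $\varepsilon\in(0,1)$ there is $g\in\mathcal H$ with $\|f-g\|_\infty\le\varepsilon$ and*
$$\|g\|_{\mathcal H}\le\big(2L(1+\Gamma)/\varepsilon\big)^{C(1+\kappa^2\Lambda^2)},$$
*where $C$ is an absolute constant.*

*Proof.* By Corollary 4.2 and a rotation, at the price of an error $\varepsilon/2$, we may assume that the input dimension is $k$, with $1\le k\le1+4\Gamma^2/\varepsilon^2$. Put
$$D=\sqrt{2\log(8k^2L/\varepsilon^2)},\qquad p=ke^{-D^2/2}=\frac{\varepsilon^2}{8kL},\qquad s=\frac1{e\kappa\Lambda(3+D)}.$$

Fix $x\in\mathbb B$. We claim that
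$$\mathbb P(x+t\zeta\notin\Omega_l)\le lp\qquad\text{for }0<t\le s\text{ and }0\le l\le L. \tag{4}$$
This is trivial for $l=0$. Suppose that it holds for $l-1$. Since $\tilde z_l(x)$ is real, Lemmas 4.3 and 5.1 give
$$|\mathbb E\operatorname{Im}\tilde z_l(x+t\zeta)|\le2e\rho_ls\sqrt{2kLp}\le e\rho_ls.$$
Apply Lemma 5.2 with $A=e\rho_ls$. With probability at least $1-p$,
$$|\operatorname{Im}\tilde z_l(x+t\zeta)|_\infty<(3+D)\,e\rho_ls=\tau_l.$$
This proves (4).

Define $g(x)=\mathbb E\operatorname{Re}\tilde f(x+s\zeta)$. Since $e\rho_Ls\le1/3$, (4) and Lemma 5.1 give $|g(x)-f(x)|\le\varepsilon/3$ on $\mathbb B$.

It remains to bound the norm. Let $U(\gamma)=\mathbb E_{\gamma'}\operatorname{Re}\tilde f(s\gamma+is\gamma')$, and let $c_\beta$ be its coefficients in the orthonormal Hermite basis. From $|\tilde f(s\zeta)|\le1+|\zeta|/3$ we get $\sum_\beta c_\beta^2\le4k$. Shifting the Gaussian density and using the Hermite generating function,
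$$g(x)=\mathbb E\Big[U(\gamma)\,e^{\langle x,\gamma\rangle/s-|x|^2/(2s^2)}\Big]=\sum_\beta\frac{c_\beta\,x^\beta}{s^{|\beta|}\sqrt{\beta!}}.$$
By (2),
$$\|g\|_{\mathcal H}^2=\sum_\beta c_\beta^2\,\frac{(2/s^2)^{|\beta|}}{|\beta|!}\le4k\,e^{2/s^2}.$$
Finally, $s^{-2}\le C\kappa^2\Lambda^2\log\big(2L(1+\Gamma)/\varepsilon\big)$. ∎

### 5.2 An algebra of approximable functions

For $a>0$ and a matrix-valued function $F$ on $\mathbb B$, define
$$[F]_a=\inf\ \sup_{N\ge0}\ 7(N+1)^2\max\big\{e^N\|F_N\|_\infty,\ e^{-aN}\|F_N\|_{\rm mult}\big\},$$
where the infimum is over all decompositions $F=\sum_{N\ge0}F_N$. This is a weighted real interpolation norm, in the spirit of [4].

The norm is countably subadditive and nonincreasing in $a$, and $[F]_a\le7\|F\|_{\rm mult}$. For diagonal $F$, it is at most the largest norm of an entry.

It is also submultiplicative: $[FG]_a\le[F]_a[G]_a$. To see this, take $(FG)_N=\sum_{i+j=N}F_iG_j$ and use
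$$\sum_{i+j=N}\frac1{(i+1)^2(j+1)^2}=\frac1{(N+2)^2}\sum_{i+j=N}\Big(\frac1{i+1}+\frac1{j+1}\Big)^2\le\frac7{(N+1)^2}.$$

Finally, if $[F]_a<M$, then the partial sums $G_N$ of a suitable decomposition satisfy
$$\|F-G_N\|_\infty\le Me^{-N},\qquad \|G_N\|_{\rm mult}\le Me^{aN}. \tag{5}$$

**Lemma 5.4 (Small remainders).** *Let $0<a<a'$ and $M,\omega>0$. There is $\eta>0$, depending only on these four numbers, such that $[F]_a<M$ and $\|F\|_\infty\le\eta$ imply $[F]_{a'}\le\omega$.*

*Proof.* Choose $\lambda>1$ with $\lambda a<a'$. Let $\eta=Me^{-\lambda n}$ for an integer $n\ge1$. With $G_N$ as in (5), set $G_N'=0$ for $N<n$ and $G_N'=G_{\lceil\lambda N\rceil}$ for $N\ge n$. Then $\|F-G_N'\|_\infty\le Me^{-\lambda N}$ for all $N\ge0$.

The differences $G_N'-G'_{N-1}$ sum to $F$ and vanish for $N<n$. Hence
$$[F]_{a'}\le14M\sup_{N\ge n}(N+1)^2\max\big\{e^{\lambda-(\lambda-1)N},\ e^{a-(a'-\lambda a)N}\big\}.$$
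The right side tends to zero as $n\to\infty$. ∎

**Lemma 5.5 (Functions of finitely many coordinates).** *Let $\Phi$ be holomorphic on $\{w\in\mathbb C^k:|\operatorname{Im}w|<\delta\}$, bounded by $1$, and real on $\mathbb R^k$. Let $V\in\mathbb R^{k\times d}$ have orthonormal rows. Then $[\Phi\circ V]_{6/\delta}\le C(k,\delta)$.*

*Proof.* Constants in this proof depend only on $k$ and $\delta$. Let $G(w)=\Phi(w)\exp(-\frac12\sum_jw_j^2)$. Shifting the contour by $-i\delta\xi/(2|\xi|)$ shows that its Fourier transform satisfies $|\hat G(\xi)|\le Ce^{-\delta|\xi|/2}$. By Fourier inversion, $\Phi\circ V=\sum_NF_N$, where
$$F_N(x)=e^{|Vx|^2/2}\operatorname{Re}\int_{4N\le\delta|\xi|<4(N+1)}\hat G(\xi)\,e^{i\langle\xi,Vx\rangle}\,\frac{d\xi}{(2\pi)^k}.$$

By (3), $\langle\xi,Vx\rangle$ has multiplier norm at most $\sqrt2|\xi|$, and $|Vx|^2/2$ has multiplier norm at most $k$. Summing power series, the sine and cosine of $\langle\xi,Vx\rangle$ have norm at most $e^{\sqrt2|\xi|}$, and the prefactor has norm at most $e^k$. Thus
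$$\|F_N\|_\infty\le C(N+1)^ke^{-2N},\qquad \|F_N\|_{\rm mult}\le C(N+1)^ke^{-2N}e^{4\sqrt2N/\delta}.$$
The claim follows because $4\sqrt2<6$. ∎

### 5.3 The optimal exponent

We now split each preactivation into a regular part and a remainder that is small in the algebra. A splitting of this kind is familiar from Newman's proof of Wiener's lemma [18].

**Theorem 5.6.** *For every $f\in\mathcal F$ and $\varepsilon\in(0,1)$ there is $g\in\mathcal H$ with*
$$\|f-g\|_\infty\le\varepsilon,\qquad \|g\|_{\mathcal H}\le C_*\,\varepsilon^{-42\kappa\Lambda}.$$

*Proof.* Fix $6/\delta=a_0<a_1<\dots<a_L=7/\delta$. We show by induction that
$$\big[(h_l-h_l(0))^{\mathsf T}\big]_{a_l}\le A_l\qquad\text{for every network in }\mathcal F, \tag{6}$$
with $A_l$ depending only on $\sigma$, $L$ and the norm bounds. For $l=0$ this follows from (3). Suppose that it holds for $l-1$.

*Reduction to one neuron.* For a coordinate $z$ of $z_l$, define
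$$q(t)=\int_0^1\sigma'\big(z(0)+\theta(t-z(0))\big)\,d\theta.$$
By (1), $q$ is holomorphic and bounded by $2$ on $\{|\operatorname{Im}t|<1/\kappa\}$. Also $\sigma(z)-\sigma(z(0))=(z-z(0))\,q(z)$. Let $S$ be the diagonal matrix formed by the functions $q(z)$, one for each coordinate. Then
$$(h_l-h_l(0))^{\mathsf T}=(h_{l-1}-h_{l-1}(0))^{\mathsf T}\,W_l^{\mathsf T}\,S.$$
It therefore suffices to bound $[q(z)]_{a_l}$ uniformly over the coordinates and the networks.

*Cutoff.* By Corollary 4.2, for each $\eta>0$ there is a projection $P$ of rank $k\le(B_l\Gamma_{l-1}/\eta)^2$ such that $r=z-z\circ P$ satisfies $\|r\|_\infty\le\eta$.

The induction hypothesis applies both to the network and to its composition with $P$. Since $r=(z-z(0))-(z\circ P-z(0))$, it gives $[r]_{a_{l-1}}\le14B_lA_{l-1}$, whatever $P$ is. By Lemma 5.4 we can fix $\eta\le1/(4\kappa)$, independently of the network, such that
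$$[r]_{a_l}\le\frac1{4\kappa}.$$

*Expansion.* On $\mathbb B$ we have the convergent Taylor series
$$q(z)=\sum_{m\ge0}\frac{q^{(m)}(z\circ P)}{m!}\,r^m.$$
Write $P=V^{\mathsf T}V$, where $V$ has $k$ orthonormal rows. By Lemma 4.3, the function $w\mapsto\tilde z(V^{\mathsf T}w)$ is holomorphic for $|\operatorname{Im}w|<\delta$, and its imaginary part there has modulus less than $1/(2\kappa)$. Cauchy's estimates then give
$$\frac{|q^{(m)}(\tilde z(V^{\mathsf T}w))|}{m!}\le2(2\kappa)^m.$$
Lemma 5.5, which is trivial for $k=0$, now yields
$$[q(z)]_{a_l}\le\sum_{m\ge0}2C(k,\delta)\,(2\kappa)^m(4\kappa)^{-m}=4C(k,\delta).$$
The rank $k$ is bounded independently of the network, so (6) follows.

Since $f=f(0)+(h_L-h_L(0))^{\mathsf T}u$, we obtain $[f]_{7/\delta}<M$ with $M=8+7A_L$. Apply (5) with $N=\lceil\log(M/\varepsilon)\rceil$, and note that $7/\delta=42\kappa\Lambda$. ∎

**Proposition 5.7.** *Theorem 5.6 also holds if the spectral constraints are replaced by the following ones. The rows $w_j$ of $W_1$ have Euclidean norm at most $B_1$, the rows of $W_l$ have $\ell^1$ norm at most $B_l$ for $l\ge2$, and $u$ has $\ell^1$ norm at most $1$.*

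*Proof.* Lemma 4.3 holds, with the same proof, when the hidden layers carry the maximum norm.

Every coordinate $z$ of $z_l$ satisfies $|z(x)-z(x')|\le\sum_jc_j|\langle w_j,x-x'\rangle|$ for some $c_j\ge0$ with $\sum_jc_j\le\rho_l/B_1$. By Cauchy–Schwarz, it is dominated by $M=(\sum_jc_j)\sum_jc_jw_jw_j^{\mathsf T}$. This matrix has trace at most $\rho_l^2$, which gives the spectral cutoff.

Now prove (6) for each coordinate of $h_l$ separately. By subadditivity, or by (3) when $l=1$, the norm $[z-z(0)]_{a_{l-1}}$ is uniformly bounded. The cutoff and expansion steps bound $[q(z)]_{a_l}$ as before. Multiplying the two bounds closes the induction, and subadditivity handles the output layer. ∎

## 6 The complexity of learning

### 6.1 Algorithms

**Proposition 6.1.** *Suppose that every $f\in\mathcal F$ is within $\varepsilon/2$ on $\mathbb B$ of a function $g$ with $\|g\|_{\mathcal H}\le M$, where $M\ge1$. Then expected excess risk $\varepsilon$ can be reached in time $O(dM^4/\varepsilon^4)$. There is also a statistical query learner of cost $(2M/\varepsilon)^{O(1)}$.*

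*Proof.* The map $g\mapsto\ell(g(x),y)$ is convex and $\sqrt2$-Lipschitz on $\mathcal H$. Run $m$ steps of stochastic gradient descent from $0$, with step size $M/\sqrt{2m}$. The expected risk of the averaged iterate exceeds the risk of any $g$ of norm at most $M$ by at most $\sqrt2M/\sqrt m$ [19, Ch. 14]. Take $m=\lceil8M^2/\varepsilon^2\rceil$. The iterates are combinations of the functions $\mathcal K(x_i,\cdot)$, so the computation takes $O(dm^2)$ operations.

For the second claim, draw $m$ unlabeled points, and let $\Pi$ be the orthogonal projection onto the span $E$ of the $\mathcal K(x_i,\cdot)$. For a fixed comparator $g$, the function $g-\Pi g$ has norm at most $M$ and vanishes on the sample. Symmetrization and contraction [19, Ch. 26] therefore give
$$\mathbb E|g(x)-\Pi g(x)|\le2\sqrt2M/\sqrt m,$$
where the expectation includes the sample. By Markov's inequality, with $m=O(M^2/\varepsilon^2)$, restricting to $E$ costs at most $\varepsilon/8$ with probability at least $2/3$.

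In an orthonormal basis of $E$, each coordinate of a subgradient of the risk is the expectation of a function bounded by $\sqrt2$. So $m$ queries, with tolerance a small multiple of $\varepsilon/(M\sqrt m)$, give a subgradient to within $\varepsilon/(16M)$. Run $O(M^2/\varepsilon^2)$ steps of projected subgradient descent on the ball of radius $M$ in $E$. The optimization error is at most $\varepsilon/8$, and the inexact subgradients add at most $\varepsilon/8$. ∎

### 6.2 Efficient learning forces analyticity

In this subsection $\sigma$ is only assumed to be $1$-Lipschitz. For $\phi:\mathbb R\to\mathbb R$ and independent uniform signs $\xi_i$, define
$$\Delta_n\phi(b)=\mathbb E\Big[\xi_1\cdots\xi_n\ \phi\Big(b+\frac{\xi_1+\dots+\xi_n}{2n}\Big)\Big].$$
The next lemma uses the counting argument for parities of [14, 5]. Reductions from parities to agnostic learning of a single unit appear in [13, 10].

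**Lemma 6.2.** *Let $\alpha>\alpha^*$. There is $C$ such that, for every $\phi\in\mathcal F$ with input dimension one and every $n\ge1$,*
$$\sup_{b\in\mathbb R}|\Delta_n\phi(b)|\le Ce^{-n/(5\alpha)}.$$

*Proof.* Fix $\phi$, $n$ and $b$. Put $c=|\Delta_n\phi(b)|/(1+\rho_L)$, which we may assume is positive.

Let $d=2n$ and $x=\xi/\sqrt d$, with $\xi$ uniform on $\{\pm1\}^d$. For a set $S$ of $n$ coordinates, let the label be $\chi_S=\prod_{i\in S}\xi_i$. There are at least $2^n$ such sets. The functions
$$f_S(x)=\pm\frac{\phi\big(b+\frac1{2n}\sum_{i\in S}\xi_i\big)-\phi(b)}{1+\rho_L}$$
belong to $\mathcal F$ and are bounded by $1$, because the linear functional of $x$ inside $\phi$ has norm $1/\sqrt2$. For one choice of the sign, $f_S$ has risk $1-\mathbb Ef_S\chi_S=1-c$.

Run a learner of cost $Q=O((d/\varepsilon)^\alpha)$ with $\varepsilon=c/2$. Clip its output to $[-1,1]$, which does not increase the risk. A successful output $g$ then satisfies $\mathbb Eg\chi_S\ge\varepsilon$.

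Fix the learner's internal randomness and its unlabeled points, whose law does not depend on $S$. Write each query as $\psi_0(x)+y\psi_1(x)$ for $y=\pm1$, and answer $\mathbb E\psi_0$. By Parseval's identity, this answer is invalid for at most $Q^2$ sets $S$. Likewise, the resulting output is successful for at most $\varepsilon^{-2}$ sets. Against the oracle that gives these answers whenever they are valid, averaging over $S$ shows that
$$\tfrac23\,2^n\le Q^3+\varepsilon^{-2}\le C(n/c)^{3\alpha}.$$
Hence $c\le Cn\,2^{-n/(3\alpha)}$. This proves the lemma, since $(\log2)/3>1/5$. ∎

**Lemma 6.3.** *Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz, with $\sup_b|\Delta_n\phi(b)|\le Ce^{-\mu n}$ for all $n\ge1$. Then $\phi$ extends holomorphically to $\{|\operatorname{Im}t|<\mu/\pi\}$, with derivative bounded on every smaller strip.*

*Proof.* The operator $\Delta_n$ is a Fourier multiplier with symbol $(i\sin(\omega/(2n)))^n$. Choose $\chi\in C_c^\infty((-\pi,\pi))$ with $\sum_{j\in\mathbb Z}\chi(\omega-\pi j)=1$. Define $\phi_j$ by $\hat\phi_j=\chi(\cdot-\pi j)\hat\phi$. Then $\phi=\sum_j\phi_j$ as tempered distributions.

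Let $j\ne0$ and $n=|j|$. At $\omega=\pi j+v$, the symbol of $\Delta_n$ equals $\cos^n(v/(2n))$ times a constant of modulus one. So, up to such a constant, $\phi_j$ is obtained from $\Delta_n\phi$ by the multiplier
$$\chi(v)\cos^{-n}(v/(2n)).$$
These functions have a common compact support. They are bounded in $C^2$ uniformly in $n$, since the derivative of $-n\log\cos(v/(2n))$ is $\frac12\tan(v/(2n))$. Their inverse Fourier transforms are therefore bounded in $L^1$, and so
$$\sup_{\mathbb R}|\phi_j|\le Ce^{-\mu|j|}.$$

A bounded function $G$ with spectrum in $[-R,R]$ is entire, with $\sup_{\mathbb R}|G'|\le R\sup_{\mathbb R}|G|$ and $|G(t)|\le e^{R|\operatorname{Im}t|}\sup_{\mathbb R}|G|$ [6]. Hence
$$|\phi_j'(t)|\le C(|j|+1)\,e^{\pi(|j|+1)|\operatorname{Im}t|-\mu|j|}.$$
The same bound holds for $j=0$, because $\phi_0'$ is the convolution of the bounded function $\phi'$ with a Schwartz function. Thus $\sum_j\phi_j'$ converges uniformly on each smaller strip to a bounded holomorphic function. It equals $\phi'$ almost everywhere on $\mathbb R$, so a primitive of it extends $\phi$. ∎

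### 6.3 Proof of Theorem 3.1

*Upper bounds.* Part 1 follows from Proposition 6.1 and Theorems 5.3 and 5.6. Proposition 6.1 and Theorem 5.6 also give $\alpha^*\le C(1+\kappa\Lambda)$ for every strip-analytic $\sigma$. This proves sufficiency in part 2 and the upper bound in part 3.

*Necessity in part 2.* Suppose that $\alpha^*<\infty$. We may assume that $\sigma$ is not constant, so there is a point $t_0$ at which $\sigma'(t_0)$ exists and is nonzero. For an integer $m\ge1$, set $v_1(t)=\sigma(B_1t)-\sigma(0)$ and
$$v_l=\sqrt m\,\big(\sigma(t_0+B_lv_{l-1}/\sqrt m)-\sigma(t_0)\big),\qquad 2\le l\le L.$$
Then $v_L\in\mathcal F$. Indeed, layer $l$ consists of $m$ identical neurons with a rank-one weight matrix of norm $B_l$, and $v_l$ is read from it with a unit vector and a bias.

As $m\to\infty$, the function $v_L$ converges pointwise to a nonzero multiple of $v_1$. The constant in Lemma 6.2 does not depend on $m$, so $\sup_b|\Delta_nv_1(b)|$ decays exponentially. By Lemma 6.3, $\sigma$ is strip-analytic.

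*Lower bound in part 3.* Let $\alpha>\alpha^*$, and consider
$$\phi(t)=\tanh\big(B_L\tanh(\cdots\tanh(B_1t))\big).$$
By Lemmas 6.2 and 6.3, $\phi$ extends holomorphically to $\{|\operatorname{Im}t|<1/(5\pi\alpha)\}$.

At $t=iy$ the preactivations are $iy_l$, where $y_1=B_1y$ and $y_{l+1}=B_{l+1}\tan y_l$. Let $y^*$ be the supremum of the $y>0$ for which all $y_l$ lie in $(0,\pi/2)$. As $y\uparrow y^*$, some $y_l$ tends to $\pi/2$. This must be $y_L$, since otherwise $y_{l+1}$ would be unbounded. Hence $\phi(iy)=i\tan y_L$ blows up, and the identity theorem forces $y^*\ge1/(5\pi\alpha)$.

On $(0,\pi/2)$ we have $0<v\cot v\le1-v^2/3$, and so $\cot^2v\le v^{-2}-1/3$. For $0<y<y^*$ this gives
$$\rho_l^2\cot^2y_l\le\frac{\rho_l^2}{y_l^2}-\frac{\rho_l^2}3.$$
For $l<L$, the left side equals $\rho_{l+1}^2/y_{l+1}^2$. Summing over $l$ yields
$$0<\rho_L^2\cot^2y_L\le y^{-2}-\Lambda^2/3.$$
Therefore $y^*\le\sqrt3/\Lambda$, and
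$$\alpha\ge\frac{\Lambda}{5\sqrt3\,\pi}\ge\frac\Lambda{28}.$$
Since $\alpha^*\ge1$ by definition, the proof is complete. ∎

## 7 Outlook

The two approximation theorems leave a quantitative question. We do not know whether the optimal exponent can be combined with a constant that is only exponential in a polynomial of $L$ and $\Lambda$.

Our learner returns a kernel predictor. It remains open whether a network satisfying the same norm bounds can be found in polynomial time, and in particular whether gradient descent on the weights finds one.

Finally, the lower bounds use parities, which algorithms outside the statistical query model can learn faster. Deciding whether analyticity is necessary for all algorithms would require different hard instances and a complexity assumption.
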